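# Noise Cannot Spread a Shrinkage Prior: The False Covariates in High Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Liang showed that, under a sufficiently concentrated shrinkage prior, the posterior of the false covariates in a high dimensional regression is close to their prior. This paper asks whether noise and collinearity can ever make that posterior more dispersed than the prior. For the usual Gaussian scale mixtures, on average they cannot. With known variance and a flat prior on the true covariates, the expected posterior gives every symmetric convex set at least its prior probability. This holds exactly, for every design, sample size, dimension and global scale. Related inequalities bound the Hellinger distance between posterior and prior, and give dimension-free coverage bounds for credible intervals. We transfer these results to polynomial-tailed priors with unknown support and variance. There we find that the Bernstein–von Mises type approximation holds if and only if the prior effective number of parameters tends to zero. For the horseshoe with scale $n^{-1/2}p^{-\gamma}$ this means $\gamma>1$, where $\gamma>3$ was required before.

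## 1 Introduction

When a regression has many more covariates than observations, most of them are usually irrelevant, and yet combinations of them can fit the noise perfectly. We study what a Bayesian analysis concludes about these false covariates in the model
$$y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),\tag{1.1}$$
where $X$ is a fixed $n\times p$ matrix with columns $x_j$.

Most priors used for (1.1) are Gaussian scale mixtures,
$$\beta_j/\sigma\mid v\sim\mathcal N(0,v_j)\quad\text{independently},\tag{1.2}$$
with random local variances $v_j\ge0$. They include the Laplace, Student and horseshoe [3] priors, and spike-and-slab priors with any of these as the slab.

Song and Liang [15] proved that, for a very small global scale, the posterior of the true covariates is asymptotically the oracle one, while the false covariates keep their prior. This extends a result for spike-and-slab priors [5] to continuous priors. Their proof makes the false coefficients so small that they would be negligible even if all of them pointed in the same direction. Later work on continuous priors, such as [18], uses conditions of the same kind. In [15] it is also suggested that regression needs a more concentrated prior than the normal means model, and that spurious multicollinearity makes the global scale hard to learn. This raises a question. *When the prior is not so concentrated, can noise and collinearity spread the false coefficients beyond their prior?*

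To our knowledge, this question has not been studied. Precise results on false covariates under continuous priors concern the normal means model [1, 16] or orthogonal designs [17], where the posterior factorizes given the hyperparameters. For general designs, expected posterior model probabilities have been bounded through pairwise Bayes factors [13]. That approach gives rates, but no exact comparison with the prior.

We answer the question by a finite-sample inequality that needs no condition on the columns of the false covariates. It rests on a simple observation: averaged over the noise, the posterior has an even and log-concave density with respect to the prior. This is so even when the prior is not log-concave and the posterior is multimodal. The same idea yields a Hellinger bound between posterior and prior, and coverage bounds for credible intervals. In the model of [15], it leads to the exact range of global scales for which the shape approximation holds. That range does not depend on the correlations among the covariates.

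Our tools come from convex geometry. We use Prékopa's theorem [12] and Royen's Gaussian correlation inequality [14]. The extension of the latter to products of Gaussian mixtures is due to Eskenazis, Nayar and Tkocz [7], and even log-concave perturbations of such products were studied in [2]. Two earlier statistical results are related in spirit. Updating increases the probability of the true hypothesis on average [8]. For one normal mean with a symmetric unimodal prior, the smaller posterior tail probability is at least the one-sided $p$-value [4].

Section 2 states the finite-sample inequalities. Section 3 treats polynomial-tailed priors with unknown support and variance. Section 4 shows by examples that the hypotheses are needed, and Section 5 concludes. All proofs are in the Appendix.

## 2 Main Theoretical Results

*Notation.* A star marks true values, and $P^*$ and $E^*$ refer to the true distribution of $y$. The prior is $\Pi$, and $\mu[f]$ is the integral of $f$ under a measure $\mu$. We write $a\prec b$ if $a/b\to0$, and $a\preccurlyeq b$ if $a/b$ is bounded. The squared Hellinger distance is $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

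Let $S$ contain the support of $\beta^*$, and let $X_S$ have full column rank. The empty set is allowed. Put $s=|S|$ and $N=S^c$. Let $P_S$ be the projection onto the span of $X_S$, and write $\tilde x_j=(I-P_S)x_j$ and $b=\beta_N/\sigma$.

In this section $\sigma$ is fixed at a value $\sigma\ge\sigma^*$, the prior of $\beta_S$ is flat, and $b$ follows (1.2). The posterior is denoted by $\Pi_\sigma(\cdot\mid y)$. This setting covers the global null, and any analysis that leaves the true covariates unpenalized. Section 3 shows that it also describes, asymptotically, the posterior that does not know $S$ or $\sigma^*$.

### 2.1 Posterior Concentration of the False Covariates

The first theorem allows the local variances to be positively dependent.

**Condition $B$.** There are independent real random variables $\zeta=(\zeta_1,\dots,\zeta_l)$ such that each $v_j$ is a coordinatewise nondecreasing function of $\zeta$.

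**Remark.** Condition $B$ holds for independent $v_j$. It holds for global-local priors $v_j=\lambda^2V_j$ with any hyperprior on $\lambda$. It also holds for spike-and-slab priors with a random mixing weight $w$: take $v_j=V_j1(w+U_j>1)$ with $U_j$ uniform on $[0,1]$.

**Theorem 2.1 (Prior domination).** *Assume Condition $B$. For every closed convex set $K=-K$ and every bounded, coordinatewise nonincreasing function $F\ge0$,*
$$E^*\,\Pi_\sigma\big[F(\zeta)1(b\in K)\mid y\big]\ \ge\ \Pi\big[F(\zeta)1(b\in K)\big].\tag{2.1}$$

With $F=1$, the theorem says that every seminorm of $b$ is stochastically smaller under the expected posterior than under the prior. In particular, the exceedance probabilities $q_j=\Pi_\sigma(|b_j|>a\mid y)$ satisfy
$$E^*q_j\le\Pi(|b_j|>a),\qquad E^*\#\{j\in N:q_j>1/2\}\le2\sum_{j\in N}\Pi(|b_j|>a).$$
The practical rule of [15] chooses $a$ with $\Pi(|b_j|>a)=1/p$. Applied to $\Pi_\sigma$, it makes at most two false selections on average, whatever the design and the global scale.

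With $K=\mathbb R^N$, the theorem concerns the hyperparameters. The expected posterior inclusion probability of a false covariate is at most its prior inclusion probability. The expected posterior of a global scale is stochastically smaller than its hyperprior. So collinearity among false covariates does not by itself push the global scale upward.

### 2.2 Shape of the Posterior Distribution

For $J\subset N$, define
$$k_J=\sum_{j\in J}\Pi\big[\min(1,\|\tilde x_j\|^2v_j)\big].$$
For orthogonal columns, this is within a factor of two of the prior mean of the effective number of parameters introduced in [11].

**Theorem 2.2 (Distance from the prior).** *If the $v_j$ are independent, then for every $J\subset N$,*
$$E^*d_H^2\big(\Pi_\sigma(b_J\in\cdot\mid y),\,\Pi(b_J\in\cdot)\big)\ \le\ 1-\prod_{j\in J}\Pi\big[(1+\|\tilde x_j\|^2v_j/2)^{-1/2}\big]\ \le\ k_J .$$

The bound does not involve the false covariates outside $J$. A single false covariate therefore keeps its prior as soon as its prior scale is small compared with $1/\|x_j\|$, however large $p$ is.

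### 2.3 Credible Intervals

The equal-tailed credible interval of level $1-\alpha$ for $c^T\beta$ is the set of $x$ for which both $\{c^T\beta\le x\}$ and $\{c^T\beta\ge x\}$ have posterior probability at least $\alpha/2$. We denote it by $CI_c(\alpha)$, or by $CI_j(\alpha)$ for the coordinate $\beta_j$.

If $j\in N$ and $0\notin CI_j(\alpha)$, then the posterior and prior of $b_j$ differ by more than $(1-\alpha)/2$ in total variation. Total variation is at most $\sqrt2\,d_H$, so Theorem 2.2 and Markov's inequality give
$$E^*\#\{j\in N:0\notin CI_j(\alpha)\}\le 8k_N/(1-\alpha)^2.\tag{2.2}$$
This is a finite-sample and simultaneous form of the super-efficiency observed in [15]. The next result covers all contrasts, including the true coefficients.

**Theorem 2.3 (Coverage).** *Let $v$ have any joint distribution, and let $c\in\mathbb R^p$ and $0<\alpha<1$. Then*
$$P^*\big(c^T\beta^*\in CI_c(\alpha)\big)\ \ge\ \begin{cases}\dfrac2\pi\arcsin(1-\alpha)&\text{if }\sigma^2\ge\sigma^{*2},\\[2mm] 1-\alpha&\text{if }\sigma^2\ge2\sigma^{*2}.\end{cases}$$
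*Moreover, if $E^*\Pi_\sigma[(c^T\beta)^2\mid y]<\infty$, the mean squared error of the posterior mean of $c^T\beta$ is at most its expected posterior variance.*

At the true variance, a 95% interval thus covers with probability above 0.79, and a 99.7% interval is a 95% confidence interval. If the likelihood is raised to the power $1/2$, every interval has at least its nominal coverage. None of this needs a normal approximation.

## 3 Polynomial-tailed Shrinkage Priors

We now take the prior of [15]. The variance has the prior $\sigma^2\sim\mathrm{IG}(a_0,b_0)$. Given $\sigma$, all $p$ coefficients follow (1.2) with $v_j=\lambda^2V_j$, where the $V_j$ are i.i.d. with a fixed law and $\lambda=\lambda_n$ is deterministic. Let $g$ be the density of $\beta_j/(\lambda\sigma)$, and write $\Pi(\cdot\mid y)$ for the posterior.

From here on $S$ is the support of $\beta^*$, $s\ge1$, $\beta_{\min}=\min_{j\in S}|\beta_j^*|$, and $\sigma^*$ is fixed. Put
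$$k=p\,\Pi[\min(1,n\lambda^2V_1)],\qquad s_*=s+k+\frac{s\log p}{\max\{1,\log(1/k)\}}.$$
In the following conditions $\lambda_0$ and $C$ are positive constants, and $M$ is a sufficiently large constant.

- **$A_1$ (design).** $\|x_j\|^2\le n\preccurlyeq p$. For some $\bar p\succ s_*$, $\lambda_{\min}(X_\xi^TX_\xi)\ge n\lambda_0$ whenever $|\xi|\le\bar p$.
- **$A_2$ (signal).** $s_*\log p\prec n$ and $\max_j|\beta_j^*|\le p^C$. Also $n\beta_{\min}^2\ge Ms_*\log p$ and $n\beta_{\min}^2\succ ks\log p$.
- **$A_3$ (prior).** $g(x)=C_g|x|^{-r}\{1+O(1/|x|)\}$ as $|x|\to\infty$, with $C_g>0$ and $r>1$. Also $\lambda\ge p^{-C}$ and $k\log p\prec\sqrt n$.

**Remark.** The tail condition holds for the Student, horseshoe and generalized double Pareto priors. The scales for which [15] proves selection consistency or shape approximation satisfy $k\le p^{-c}$ for some $c>0$. In that case $s_*\asymp s$, and the conditions reduce to the design and sparsity conditions of [15] together with $n\beta_{\min}^2\ge Ms\log p$. The shape approximation for polynomial tails in [15] requires $n\beta_{\min}^2\succ s^3\log p$. Our conditions also allow $k\to\infty$.

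Let $\hat\beta\in\mathbb R^p$ be the least squares estimator on $S$, padded with zeros, and let RSS be its residual sum of squares. Put $\bar\sigma^2=\sigma^{*2}(n-s)/(n-rs)$, which exceeds $\sigma^{*2}$.

**Theorem 3.1 (Reduction).** *Assume $A_1$–$A_3$. The posterior law of $\big((\beta-\hat\beta)/\sigma,\ \sigma^2\big)$ is within $o_P(1)$, in total variation, of the product of*

- *the law of $(\beta-\hat\beta)/\bar\sigma$ under $\Pi_{\bar\sigma}(\cdot\mid y)$, and*
- *the law $\mathrm{IG}\big((n-rs)/2,\ \mathrm{RSS}/2\big)$.*

The inequalities of Section 2 therefore pass to the full posterior.

**Corollary 3.2.** *Assume $A_1$–$A_3$.*

*(a) $E^*\Pi(b\in K\mid y)\ge\Pi(b\in K)-o(1)$, uniformly over closed convex sets $K=-K$.*

*(b) If $p\,\Pi(|\beta_1/\sigma|>a_n)\to0$ and $a_n\le\beta_{\min}/(5\sigma^*)$, then the posterior probability that $\{j:|\beta_j/\sigma|>a_n\}=S$ tends to one in probability.*

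*(c) If $\sum_{j\in N}\Pi[\min(1,\|P_Sx_j\|^2v_j)]\to0$, the posterior of $(\beta_S,\sigma^2)$ is within $o_P(1)$ in total variation of*
$$\sigma^2\sim\mathrm{IG}\Big(\frac{n-rs}2,\frac{\mathrm{RSS}}2\Big),\qquad\beta_S\mid\sigma^2\sim\mathcal N\big(\hat\beta_S,\sigma^2(X_S^TX_S)^{-1}\big).\tag{3.1}$$

*(d) The number of $j\in N$ with $0\notin CI_j(\alpha)$ is $O_P(k)$. For $j\in S$, $\liminf P^*(\beta_j^*\in CI_j(\alpha))\ge(2/\pi)\arcsin(1-\alpha)$.*

For comparison with (b), [15] requires $\Pi(|\beta_1/\sigma|>a_n)\le p^{-(1+u)}$ with $u>1$, at a threshold $a_n\prec p^{-1}\sqrt{\log p/n}$.

Let $\Gamma$ be the law under which $(\beta_S,\sigma^2)$ follows (3.1) and $b$ independently follows its prior. This is the shape approximation of [15, Theorem 2.4], with $n-rs$ degrees of freedom in place of $n-s$.

**Theorem 3.3 (Sharp scale).** *(i) If $A_1$–$A_3$ hold and $k\to0$, then $\|\Pi(\cdot\mid y)-\Gamma\|_{TV}\to0$ in probability.*

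*(ii) Suppose only that $s\prec n\preccurlyeq p$, that $X_S$ has full rank, and that $\|x_j\|^2\ge n\lambda_0$ for all $j$. If $\|\Pi(\cdot\mid y)-\Gamma\|_{TV}\to0$ in probability, then $k\to0$. The same holds with $n-s$ in place of $n-rs$.*

For a standard normal $\omega$ we have $E\min(1,x\omega^2)\asymp\min(1,x)$, so $k\asymp p\int\min(1,n\lambda^2x^2)g(x)\,dx$. Hence $k\to0$ is equivalent to
$$\lambda\prec\begin{cases}n^{-1/2}p^{-1/(r-1)},&1<r<3,\\ (np\log p)^{-1/2},&r=3,\\ (np)^{-1/2},&r>3.\end{cases}$$
For $\lambda=n^{-1/2}p^{-\gamma}$, the ranges of $\gamma$ compare as follows.

| Prior | Sufficient, from [15] | Necessary and sufficient |
|---|---|---|
| Tail order $r$ | $\gamma>(r+1)/(r-1)$ | $\gamma>\max\{1/(r-1),\,1/2\}$ |
| Horseshoe, $r=2$ | $\gamma>3$ | $\gamma>1$ |
| Student $t_3$, $r=4$ | $\gamma>5/3$ | $\gamma>1/2$ |

The real data analysis in [15] uses the exponent $0.58$. For the $t_3$ prior, this lies in the second range but not in the first.

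**Remark.** Each true covariate costs $r$ degrees of freedom in (3.1), because its prior density contributes a factor $\sigma^{r-1}$. The inverse gamma laws with $n-rs$ and $n-s$ degrees of freedom merge only if $s\prec\sqrt n$. The variance factor stated in [15] therefore needs this restriction, which its hypotheses do not imply when $\beta_{\min}$ grows quickly. Other effects of scaling the prior by $\sigma$ are discussed in [9]. Our condition $k\log p\prec\sqrt n$ keeps the false covariates from shifting the variance. A threshold of the same form appears for orthogonal designs in [17].

## 4 Illustrative Examples

*A symmetric prior is not enough.* Let $n=1$, $X=(1,2)$, $\beta^*=0$ and $\sigma=\sigma^*$. Let $b_1,b_2$ be independent and symmetric, with $|b_j|=2a$ with probability $\epsilon$ and $|b_j|=a$ otherwise. The fitted value $b_1+2b_2$ is a multiple of $a$, and it vanishes only if $|b_1|=2a$. As $a\to\infty$, the posterior probability of $\{|b_1|>a\}$ tends to one, while its prior probability is $\epsilon$. So collinearity can spread a prior that is not a Gaussian mixture.

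*The variance must not be underestimated.* Take one false covariate of unit norm, with $b\sim\mathcal N(0,v)$, and put $t=\sigma^*/\sigma$. The expected posterior is centred normal with variance
$$\frac v{1+v}+\frac{t^2v^2}{(1+v)^2}.$$
This exceeds $v$ exactly when $t^2>1+v$. Thus (2.1) fails for every $\sigma<\sigma^*$ when $v$ is small. For $t=1$ the ratio of the two variances tends to one as $v\to0$, so (2.1) is tight.

*The true covariates must be identifiable.* In the model of Section 3, let a false covariate be a copy of a true one. The two then have the same marginal posterior, and the false one is large with posterior probability at least about $1/2$ when the signal is strong. Some condition such as $A_1$ is therefore needed in Section 3, although none is needed in Section 2.

## 5 Conclusion

Under the usual Gaussian scale mixtures, the prior of the false covariates bounds their expected posterior. Their false selections and their effect on the true coefficients can then be controlled by computing with the prior alone. For polynomial-tailed priors this gives the exact scale for the shape approximation, which is the same for correlated and orthogonal designs.

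Two questions remain open. We do not know whether the first bound of Theorem 2.3 can be raised to $1-\alpha$, as it can in one dimension [4]. Also, Theorem 3.1 uses a deterministic global scale and a beta-min condition, so it does not cover weak signals or a hyperprior shared by true and false covariates.

## Appendix A. Proofs of the Main Theorems

We use three known results.

**Lemma A.1** ([12]). *If $f(x,u)\ge0$ is log-concave, then so is $u\mapsto\int f(x,u)\,dx$. If also $f(-x,-u)=f(x,u)$, this marginal is even, and hence maximal at $u=0$.*

**Lemma A.2** ([14]). *For a centred Gaussian measure $\mu$ and closed symmetric convex sets $K,K'$, we have $\mu(K\cap K')\ge\mu(K)\mu(K')$.*

**Lemma A.3** ([6]). *Two bounded, coordinatewise nonincreasing functions of independent real random variables have nonnegative covariance.*

The next lemma is proved by Maurey's sampling argument. Under determinantal sampling there is a corresponding identity [10].

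**Lemma A.4.** *Let $\|a_j\|^2\le n$ and $A=\sum_jv_ja_ja_j^T$. Let $T$ contain each $j$ independently with probability $\pi_j=\min(1,nv_j)$, and let $P_T$ project onto the span of $\{a_j:j\in T\}$. Then $(I+A)^{-1}\succeq I-EP_T$.*

*Proof.* Fix $x$ and put $w=(I+A)^{-1}x$. The vector $Y=\sum_{j\in T}(v_j/\pi_j)(a_j^Tw)a_j$ has mean $Aw=x-w$, and
$$E\|Y-Aw\|^2=\sum_{j:\,v_j>0}\frac{1-\pi_j}{\pi_j}v_j^2(a_j^Tw)^2\|a_j\|^2\le w^TAw.$$
Therefore $E\|(I-P_T)x\|^2\le E\|x-Y\|^2\le\|w\|^2+w^TAw=x^T(I+A)^{-1}x$. ∎

For Section 2, put $t=\sigma^*/\sigma\le1$ and $z=t\varepsilon$, and let $\phi_t$ be the density of $z$. Let $\tilde X=(I-P_S)X_N$. After $\beta_S$ is integrated out, the posterior of $b$ and its hyperparameters has density $L(b,z)/Z(z)$ with respect to the prior, where
$$L(b,z)=\exp\{z^T\tilde Xb-\|\tilde Xb\|^2/2\},\qquad Z(z)=\Pi[L(b,z)].$$
Integrating over $b$ given $v$ shows that $Z=\Pi[Z_v]$, with
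$$Z_v(z)=\det(\tilde\Sigma_v)^{-1/2}e^{z^TH_vz/2},\qquad\tilde\Sigma_v=I+\sum_{j\in N}v_j\tilde x_j\tilde x_j^T,\qquad H_v=I-\tilde\Sigma_v^{-1}\preceq I-P_S.\tag{A.1}$$
The function $Z$ is finite and even, and it is log-convex by Hölder's inequality. Furthermore,
$$\phi_t(z)L(b,z)\propto\exp\{-\|z-\tilde Xb\|^2/2-(t^{-2}-1)\|z\|^2/2\}\tag{A.2}$$
is even and log-concave in $(b,z)$.

### Proof of Theorem 2.1

The left side of (2.1) equals $\Pi[F(\zeta)1_K(b)h(b)]$, where
$$h(b)=\int\frac{\phi_t(z)L(b,z)}{Z(z)}\,dz.$$
Here $\Pi[h]=1$ and $0<h\le1/Z(0)$. By (A.2) and Lemma A.1, $h$ is even and log-concave. Its upper level sets are therefore closed, symmetric and convex. Given $\zeta$, the vector $b$ is centred Gaussian. Applying Lemma A.2 to each level set gives
$$\Pi[1_Kh\mid\zeta]\ge\Pi[1_K\mid\zeta]\,\Pi[h\mid\zeta].$$

Increasing $v_j$ adds an independent random shift to $b$. By Lemma A.1, a shift cannot increase the centred Gaussian expectation of an even log-concave function. So both factors on the right are nonincreasing in $v$, and hence in $\zeta$. Lemma A.3, applied to $F(\zeta)\Pi[1_K\mid\zeta]$ and $\Pi[h\mid\zeta]$, gives $\Pi[F1_Kh]\ge\Pi[F1_K]\,\Pi[h]=\Pi[F1_K]$. ∎

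### Proof of Theorem 2.2

Let $Z_{-J}$ be the function $Z$ computed with $b_J=0$. With $\mu=\tilde X_Jb_J$, put
$$B(b_J,z)=\frac{\Pi[L(b,z)\mid b_J]}{Z_{-J}(z)}=e^{z^T\mu-\|\mu\|^2/2}\,\frac{Z_{-J}(z-\mu)}{Z_{-J}(z)}.$$
The posterior density of $b_J$ with respect to its prior is $B/\Pi[B]$. The Hellinger affinity is thus $\Pi[B^{1/2}]/\Pi[B]^{1/2}$.

We first show that $E^*B(b_J,z)\le1$. Fix $v_j$ for $j\notin J$, and write $b_j=\sqrt{v_j}w_j$ for these $j$. The function $\phi_t(z)L(b,z)e^{-\|w\|^2/2}/Z_{-J}(z)$ is even and log-concave in $(z,w,b_J)$. By Lemma A.1, its integral over $(z,w)$ is maximal at $b_J=0$. Averaging over $v$ gives $E^*B(b_J,z)\le E^*B(0,z)=1$. By Jensen's inequality, $E^*\Pi[B]^{-1/2}\ge1$.

Next, log-convexity of $Z_{-J}$ gives $B(b_J,z)B(-b_J,z)\ge e^{-\|\mu\|^2}$. By symmetry of the prior and the arithmetic-geometric mean inequality,
$$\Pi[B^{1/2}]\ge\Pi[e^{-\|\mu\|^2/4}]\ge\prod_{j\in J}\Pi[e^{-\|\tilde x_j\|^2b_j^2/4}]=\prod_{j\in J}\Pi[(1+\|\tilde x_j\|^2v_j/2)^{-1/2}].$$
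The middle step is Jensen's inequality over the signs of the $b_j$. This bound is not random, so the first claim follows. The second follows from $(1+x/2)^{-1/2}\ge1-\min(1,x)$. ∎

### Proof of Theorem 2.3

Let $d=1$ in the first case and $d=2$ in the second, so that $dt^2\le1$. Put $\theta=(\beta-\beta^*)/\sigma$ and $T=c^T\theta$. The improper prior of $\theta$ is symmetric, and the likelihood is proportional to $\bar L(\theta,z)=\exp\{z^TX\theta-\|X\theta\|^2/2\}$. Define
$$W_\pm(z)=\Pi\big[\{1(\pm T>0)+\tfrac121(T=0)\}\bar L(\theta,z)\big],\qquad W=W_++W_-,\qquad\Lambda=\tfrac12\log(W_+/W_-).$$
The functions $W_\pm$ are positive and log-convex, and $W_-(z)=W_+(-z)$. Let $\tanh x_0=1-\alpha$. If $|\Lambda|\le x_0$, then $W_\pm/W\ge\alpha/2$ and the interval covers. It therefore suffices to prove
$$P^*(|\Lambda|\le x_0)\ge c_d:=\int_{-x_0}^{x_0}\operatorname{sech}^d\Big/\int_{\mathbb R}\operatorname{sech}^d,\tag{A.3}$$
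since $c_1=(2/\pi)\arcsin(1-\alpha)$ and $c_2=1-\alpha$.

*A test function.* Put
$$\psi(x)=\{c_d-1(|x|\le x_0)\}\operatorname{sech}^dx,\qquad\kappa(x)=\int_x^\infty(u-x)\psi(u)\,du.$$
Since $\psi$ is even with integral zero, $\kappa$ is even. It is $C^1$, and $\kappa''=\psi$ away from $\pm x_0$.

For $x\ge x_0$ we have $\kappa(x)=c_d\int_0^\infty u\operatorname{sech}^d(x+u)\,du$. This is positive, log-concave by Lemma A.1, and satisfies $|\kappa'|\le d\kappa$. On $[-x_0,x_0]$, $\kappa$ is concave and positive. Hence $-\log\kappa$ is convex and $d$-Lipschitz on $\mathbb R$. Also $\kappa\cosh^d$ is bounded.

*Convexity.* It follows that
$$\tfrac d2(l_++l_-)-\log\kappa\big(\tfrac12(l_+-l_-)-\tau\big)$$
is convex in $(l_+,l_-,\tau)$ and nondecreasing in each of $l_\pm$. Substituting the convex functions $l_\pm=\log W_\pm$ shows that $(W_+W_-)^{-d/2}\kappa(\Lambda-\tau)$ is log-concave in $(z,\tau)$. It is also even.

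By (A.1), $W(z)\propto e^{\|P_Sz\|^2/2}Z(z)$ is a mixture of functions $e^{z^TAz/2}$ with $A\preceq I$. Because $dt^2\le1$, the function $\phi_tW^d$ is a mixture of even log-concave functions. Lemma A.1, applied to each component, shows that
$$\int\phi_tW^d(W_+W_-)^{-d/2}\kappa(\Lambda-\tau)\,dz=2^dE^*[\kappa(\Lambda-\tau)\cosh^d\Lambda]$$
is maximal at $\tau=0$. Thus
$$E^*\Big[\frac{\kappa(\Lambda+\tau)+\kappa(\Lambda-\tau)-2\kappa(\Lambda)}{\tau^2}\cosh^d\Lambda\Big]\le0.$$
The integrand is at most $e^{d|\tau|}$ in absolute value. Its limit as $\tau\to0$ is at least $c_d-1(|\Lambda|\le x_0)$. This proves (A.3).

*The variance.* Let $W_a(z,\tau)=\Pi[1(|T|\le a)e^{\tau T}\bar L(\theta,z)]$, which is even and log-convex in $(z,\tau)$. The function $\phi_t(z)W_a(z,0)$ is a mixture over $v$ of even log-concave functions. Lemma A.1 gives $E^*[W_a(z,0)/W_a(z,\tau)]\le1$.

Let $m_{1,a}$ and $m_{2,a}$ be the first two posterior moments of $T$ given $|T|\le a$. Expanding to second order in $\tau$ yields $2E^*m_{1,a}^2\le E^*m_{2,a}\le E^*m_{2,\infty}$. By Fatou's lemma, $E^*m_{1,\infty}^2\le E^*(m_{2,\infty}-m_{1,\infty}^2)$. ∎

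### Proof of Theorem 3.1

By rescaling, assume $\sigma^*=1$. Constants $C$ and $c$ may change from line to line. Put $m=n-s$, $\nu=n-rs$, $e=(I-P_S)\varepsilon$, $\hat e=e/\|e\|$ and $\delta=\beta_S-\beta_S^*$. For $v=(v_j)_{j\in N}$, define
$$\Sigma_v=I+\sum_{j\in N}v_jx_jx_j^T,\qquad\mathcal I_v=X_S^T\Sigma_v^{-1}X_S,\qquad\hat\delta_v=\mathcal I_v^{-1}X_S^T\Sigma_v^{-1}\varepsilon,$$
$$\Delta_v=\sum_{j\in N}\min(1,nv_j),\qquad\rho_v=\hat e^TH_v\hat e.$$
Thus $\hat\delta_0=\hat\beta_S-\beta_S^*$. The proof has four parts.

**Part I: a reference law.** Taking Schur complements along the span of $X_S$ gives $\det\Sigma_v\det\mathcal I_v=\det\tilde\Sigma_v\det(X_S^TX_S)$ and
$$(\varepsilon-X_S\delta)^T\Sigma_v^{-1}(\varepsilon-X_S\delta)=e^T\tilde\Sigma_v^{-1}e+\|\mathcal I_v^{1/2}(\delta-\hat\delta_v)\|^2.\tag{A.4}$$
Integrate out $b$, and change variables to $R=\|e\|/\sigma$ and $w=\mathcal I_v^{1/2}(\delta-\hat\delta_v)/\sigma$. Let $f_\nu$ be the density of the chi distribution with $\nu$ degrees of freedom. The posterior of $(v,R,w)$ is then proportional to $G\,dQ$, where $Q$ is the probability measure
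$$dQ\propto Z_v(R\hat e)\,\Pi(dv)\,f_\nu(R)\,dR\ \mathcal N(0,I_s)(dw),$$
and
$$G=\sigma^{-2a_0}e^{b_0-b_0/\sigma^2}\prod_{j\in S}\frac{g(\beta_j/(\lambda\sigma))}{C_g|\beta_j^*/(\lambda\sigma)|^{-r}}.$$

By Hadamard's inequality, the normalizing constant of $Q$ is at least
$$\prod_{j\in N}\Pi[(1+nv_j)^{-1/2}]\ge(1-k/p)^p\ge e^{-2k}.$$
If $R$ has density $f_m$, then $R\hat e$ is standard normal on the range of $I-P_S$. Since $\nu\le m$ and $Z_v(R\hat e)$ is nondecreasing in $R$,
$$E^*\int Z_v(R\hat e)f_\nu(R)\,dR\le E^*\int Z_v(R\hat e)f_m(R)\,dR=1.\tag{A.5}$$
Hence $E^*Q[F(v)]\le e^{2k}\Pi[F(v)]$ for every $F\ge0$.

Independence gives $\Pi[e^{x\Delta_v}]\le\exp\{k(e^x-1)\}$ for $x\ge0$. We use this with $x=1$ and $F=e^{\Delta_v}-1$, and then with $x=\max\{1,\log(1/k)\}$. For any $C_1>0$, we obtain
$$E^*Q[e^{\Delta_v}]\le e^{4k},\qquad\Pi(\Delta_v>C_1s_*)\le\exp\{1+3k-C_1(k+s\log p)\}.\tag{A.6}$$

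Let $\Omega$ be the event on which the following hold:

- $|\,\|e\|^2/m-1|\le n^{-1/4}$ and $\|P_S\varepsilon\|^2\le s\log p$;
- for every $T\subset N$, the projection of $e$ onto the span of $\{\tilde x_j:j\in T\}$ has squared norm at most $10|T|\log p$.

Then $P^*(\Omega)\to1$. For the second item, use a union bound and $P(\chi_l^2>x)\le2^{l/2}e^{-x/4}$.

On $\Omega$, (A.4) at $\delta=\hat\delta_0$ and Lemma A.4 with $a_j=\tilde x_j$ give, for all $v$,
$$\|\mathcal I_v^{1/2}(\hat\delta_v-\hat\delta_0)\|^2\le e^TH_ve\le10\Delta_v\log p.\tag{A.7}$$

Now suppose $\Delta_v\le C_1s_*$, and apply Lemma A.4 with $a_j=x_j$. For large $n$, Markov's inequality gives $|T|+s\le\bar p$ with probability at least $1/2$. For such $T$, $A_1$ gives $\|(I-P_T)X_S\delta\|^2\ge n\lambda_0\|\delta\|^2$. So on $\Omega$, uniformly over these $v$,
$$\mathcal I_v\succeq\frac{n\lambda_0}2I,\qquad\rho_v=o(1),\qquad\|\hat\delta_v-\hat\delta_0\|^2\le\frac{C\Delta_v\log p}n,\qquad\|\hat\delta_v\|\le\frac{\beta_{\min}}4.\tag{A.8}$$
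The last bound holds when $M$ is large in terms of $C_1$. Define
$$\mathcal E=\{\Delta_v\le C_1s_*,\ \ 1/2\le\sigma\le2,\ \ \|\delta\|\le\beta_{\min}/2\}.$$

**Part II: $Q[G1_{\mathcal E^c}]\to0$ in probability.** We have $\int g=1$, $\det\mathcal I_v\le n^s$ and $|\beta_j^*|,\lambda^{-1}\le p^C$. Therefore
$$\int G\,dw\le e^{Cs\log p}\sigma^{-rs-2a_0}e^{-b_0/\sigma^2}.$$
Next, $f_\nu(R)$ is proportional to $f_m(R)\sigma^{(r-1)s}$. On $\Omega$, the set $\{\sigma\ge1/2\}$ has $f_m$-probability at least $1/2$, so $f_\nu\le2^{rs}\sigma^{(r-1)s}f_m$. Also $\sup_\sigma\sigma^{-s-2a_0}e^{-b_0/\sigma^2}\le e^{Cs\log p}$. Thus, on $\Omega$ and for any set $A$,
$$Q[G1_A]\le e^{2k+C_0s\log p}\iint Z_v(R\hat e)f_m(R)\sup_{w:(v,R,w)\in A}e^{-\|w\|^2/2}\,dR\,\Pi(dv),\tag{A.9}$$
where $C_0$ does not depend on $C_1$ or $M$, and an empty supremum is zero. Take $C_1=C_0+6$, and split $\mathcal E^c$ into three sets.

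1. Suppose $\Delta_v>C_1s_*$. By (A.5), the double integral has expectation at most $\Pi(\Delta_v>C_1s_*)$. By (A.6), the right side of (A.9) tends to zero in mean.
2. Suppose $\Delta_v\le C_1s_*$ and $\sigma\notin[1/2,2]$. Then $Z_v(R\hat e)\le e^{o(1)R^2}$ and $R^2\notin[m/3,3m]$. The double integral is at most $e^{-cn}$, while $k+s\log p\prec n$.
3. On the remaining set, (A.8) gives $\|w\|^2\ge n\lambda_0\beta_{\min}^2/128\ge\lambda_0M(k+s\log p)/128$. By (A.5), the right side of (A.9) tends to zero in probability when $M$ is large.

**Part III: $Q[|G-1|]\to0$ in probability.** Let $\mathbb P$ be the joint law obtained by drawing the data from $P^*$ and then $(v,R,w)$ from $Q$. By (A.6) and the bound after (A.5), $\mathbb E\Delta_v\le4k$ and $\mathbb P(\Delta_v>C_1s_*)\to0$. Given $v$ and the data, $R$ is distributed as $\chi_\nu/\sqrt{1-\rho_v}$. Hence $\sigma\to1$ in probability. Write
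$$\delta=\hat\delta_0+(\hat\delta_v-\hat\delta_0)+\sigma\mathcal I_v^{-1/2}w.$$
By (A.8), $n\|\delta\|^2=O_{\mathbb P}(s+k\log p)=o_{\mathbb P}(n\beta_{\min}^2)$. In particular $\mathbb P(\mathcal E)\to1$.

Put $\eta^2=s/(n\beta_{\min}^2)$. By $A_2$, $\eta^2\log p\le1/M$ and $\eta^2k\log p\to0$. Since $k/p\ge c\min(1,n\lambda^2)$ and $k\prec p$, we have $n\lambda^2\le Ck/p$. Hence $(s\lambda/\beta_{\min})^2\le C\eta^2k\to0$.

Let $D=\sum_{j\in S}\delta_j/\beta_j^*$. On $\mathcal E$, condition $A_3$ gives
$$\log G=\log\big(\sigma^{-2a_0}e^{b_0-b_0/\sigma^2}\big)-rD+O(\|\delta\|^2/\beta_{\min}^2)+O(s\lambda/\beta_{\min}).$$
On $\mathcal E\cap\Omega$, the decomposition of $\delta$ and (A.8) give
$$|D|\le C\eta\big(|\omega_1|+\sqrt{\Delta_v\log p}+|\omega_2|\big).$$
Here $\omega_1$ and $\omega_2$ are the standardized contributions of $\hat\delta_0$ and $w$, and both are standard normal under $\mathbb P$. So $D\to0$ and $G\to1$ in probability.

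For uniform integrability, use $C\eta\sqrt{\Delta_v\log p}\le\Delta_v/(2+2k)+C^2\eta^2(1+k)\log p$, where the last term is bounded. On $\mathcal E\cap\Omega$ this gives
$$G^2\le C\exp\{C\eta(|\omega_1|+|\omega_2|)+\Delta_v/(2+2k)\}.$$
By (A.6) and Jensen's inequality, $\mathbb Ee^{\Delta_v/(1+k)}\le e^4$. By the Cauchy–Schwarz inequality, $\mathbb E[G^21_{\mathcal E\cap\Omega}]$ is bounded. Hence $\mathbb E[|G-1|1_{\mathcal E\cap\Omega}]\to0$.

Together with Part II, this proves the claim. The posterior of $(v,R,w)$ is therefore within $o_P(1)$ of $Q$ in total variation, and $\Pi(\mathcal E\mid y)\to1$ in probability.

**Part IV: separating the variance.** The conditional posterior of $b$ given $(v,\sigma,\beta_S)$ does not involve the prior of $\beta_S$. Extend $Q$ by this conditional law. Then, given $(v,\sigma)$, the vector $\beta$ has the same law under $Q$ as under $\Pi_\sigma(\cdot\mid v,y)$.

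Put $R_0=\|e\|/\bar\sigma$, so that $R_0^2=\nu+O_P(\sqrt n)$. Under $\Pi_{\bar\sigma}(\cdot\mid y)$, the law of $v$ is $Q_0(dv)\propto Z_v(R_0\hat e)\Pi(dv)$. Theorem 2.1 with $F=|N|-\Delta_v$ gives $E^*Q_0[\Delta_v]\le k$.

By (A.7) and $k\log p\prec\sqrt n$, there is a sequence $\epsilon_n\to0$ such that $\{\sqrt n\rho_v\le\epsilon_n\}$ has mass $1-o_P(1)$ under both $Q$ and $Q_0$. On this set we make three comparisons.

1. The unnormalized densities of $v$ under $Q$ and $Q_0$ have ratio
$$(1-\rho_v)^{-\nu/2}e^{-R_0^2\rho_v/2}=\exp\{(\nu-R_0^2)\rho_v/2+O(n\rho_v^2)\}=1+o_P(1),$$
uniformly in $v$. So the two laws of $v$ merge.
2. The law of $\chi_\nu/\sqrt{1-\rho_v}$ is within $O(\sqrt n\rho_v)$ of that of $\chi_\nu$, by Pinsker's inequality. The latter corresponds to $\sigma^2\sim\mathrm{IG}(\nu/2,\mathrm{RSS}/2)$.
3. Given $(v,R)$, the vector $\theta=(\beta-\hat\beta)/\sigma$ has density proportional to $\exp\{R\hat e^TX\theta-\|X\theta\|^2/2\}$, with respect to a measure free of $R$. This is an exponential family with log-partition function $R^2\rho_v/2$ plus a constant. The Kullback–Leibler divergence between its members at $R$ and $R_0$ is $(R-R_0)^2\rho_v/2$, which tends to zero in probability.

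These three comparisons prove the theorem. ∎

### Proof of Corollary 3.2

Part (a) follows from Theorems 2.1 and 3.1. For (b), apply (a) to $K=[-a_n,a_n]^N$. On $\mathcal E$, every $j\in S$ has $|\beta_j|/\sigma\ge\beta_{\min}/(4\sigma^*)>a_n$.

For (c), condition on $b$ under $\Pi_{\bar\sigma}(\cdot\mid y)$. Then $(\beta_S-\hat\beta_S)/\bar\sigma$ is normal with mean $-(X_S^TX_S)^{-1}X_S^TX_Nb$ and covariance $(X_S^TX_S)^{-1}$. It is within $\|P_SX_Nb\|$ of the centred normal law in total variation. For $0<\epsilon\le1$, Theorem 2.1 and Markov's inequality given $v$ yield
$$E^*\Pi_{\bar\sigma}(\|P_SX_Nb\|>\epsilon\mid y)\le\epsilon^{-2}\sum_{j\in N}\Pi[\min(1,\|P_Sx_j\|^2v_j)]\to0.\tag{A.10}$$
Now apply Theorem 3.1.

For (d), fix $\alpha'\in(\alpha,1)$. By Theorem 3.1, with probability tending to one, every $j\in N$ with $0\notin CI_j(\alpha)$ also has $0\notin CI_j(\alpha')$ under $\Pi_{\bar\sigma}$. The first claim then follows from (2.2).

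For $j\in S$, put $\varsigma^2=[(X_S^TX_S)^{-1}]_{jj}$. Under $\Pi_{\bar\sigma}(\cdot\mid y)$, the density of $(\beta_j-\hat\beta_j)/\bar\sigma$ is at most $1/\varsigma$. Moreover $\hat\beta_j-\beta_j^*=O_P(\varsigma)$, and $\sigma/\bar\sigma\to1$ in posterior probability. So Theorem 3.1 gives
$$\Pi(\beta_j\le\beta_j^*\mid y)=\Pi_{\bar\sigma}(\beta_j\le\beta_j^*\mid y)+o_P(1).$$
Apply Theorem 2.3 at level $\alpha'$, and let $\alpha'\downarrow\alpha$. ∎

### Proof of Theorem 3.3

(i) Since $k_N\le k\to0$, Theorem 2.2 shows that the law of $b$ under $\Pi_{\bar\sigma}(\cdot\mid y)$ merges with its prior. The sum in (A.10) is also at most $k$. So the conditional law of $(\beta_S-\hat\beta_S)/\bar\sigma$ given $b$ merges with $\mathcal N(0,(X_S^TX_S)^{-1})$. Theorem 3.1 completes the proof.

(ii) The reflection $b\mapsto-b$ preserves $\Gamma$. The posterior and its reflection therefore merge in total variation. Since the prior is symmetric, their density ratio is $\exp(-2\bar e^TX_Nb)$, where $\bar e=(y-X_S\beta_S)/\sigma$. Hence $\bar e^TX_Nb\to0$ in probability under the posterior, and so also under $\Gamma$, jointly with the data.

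Under this last joint law, $\bar e$ is independent of $b$. It is the sum of $R\hat e$, with $R\sim\chi_\nu$ independent of $\hat e$, and an independent $\mathcal N(0,P_S)$ vector. As $\nu/m\to1$, the laws of $\chi_\nu$ and $\sqrt{\nu/m}\,\chi_m$ both merge with $\mathcal N(\sqrt\nu,1/2)$. So the law of $\bar e$ merges with $\mathcal N\big(0,P_S+(\nu/m)(I-P_S)\big)$. This is also true when $\nu=m$. It follows that $\|X_Nb\|\to0$ in prior probability.

Given $v$, the vector $X_Nb$ is centred Gaussian. By the Paley–Zygmund inequality, $\|X_Nb\|^2\ge\frac12\sum_{j\in N}v_j\|x_j\|^2$ with probability at least $1/12$. Therefore $\sum_{j\in N}nv_j\to0$ in prior probability, and $\Pi[e^{-nv_1}]^{p-s}\to1$. Finally, $e^{-x}\le1-\frac12\min(1,x)$ gives $\Pi[e^{-nv_1}]\le1-k/(2p)$. Since $s\prec p$, this forces $k\to0$. ∎
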